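\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\gf}{\nabla\mathbf{f}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Linear Convergence for Randomized Gradient Tracking in Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient tracking lets the nodes of a network minimize the average of their local functions while communicating only with their neighbors. Berahas, Bollapragada and Gupta introduced a randomized framework for such methods and proved that it converges linearly in expectation below an explicit step size threshold. Their proof bounds the errors by a three-dimensional linear recursion, which is then analyzed with a determinant criterion from Perron--Frobenius theory and an asymptotic bound on matrix powers. In this work, we give a short proof that needs neither tool. We write down a vector that satisfies two of the three eigenvector equations for every value of the rate. The step size condition gives a sign change in the third equation, and the theorem follows from the intermediate value theorem. The proof covers the full range of step sizes, drops one hypothesis, and removes the arbitrarily small loss in the rate.
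\end{abstract}

\section{Introduction}\label{sec.intro}

We study the minimization of an average of functions held by the nodes of a network. Every node can evaluate the gradient of its own function and send vectors to its neighbors. In a gradient tracking method, a node keeps an estimate of the minimizer and an estimate of the average gradient, and it updates both from its own gradients and the messages it receives.

The randomized gradient tracking framework (\texttt{RGTA}) of Berahas, Bollapragada and Gupta \cite{BBG} decides by a coin flip whether an iteration includes communication. It admits four unrelated communication matrices, and the local functions need not be convex. The main theorem of that paper, \cite[Theorem 6]{BBG}, states that below an explicit step size a certain $3\times3$ matrix has spectral radius less than one, and that the expected errors decay at any rate exceeding this radius. In this paper, we prove that theorem by a short and elementary argument.

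\subsection{Literature Review}

The use of a nonnegative $3\times3$ matrix to control the errors of gradient tracking goes back to Qu and Li \cite{QL}. Nedi\'c, Olshevsky and Shi \cite{NOS} combine related estimates through a small gain theorem. Pu and Nedi\'c \cite[Lemma 5]{PN} derive from the Perron--Frobenius theorem a determinant test for irreducible $3\times3$ matrices, and they locate the spectral radius from signs of the characteristic polynomial. This test is the basis of the proofs in \cite{BBG} and in its deterministic predecessor \cite{BBG0}.

The argument closest to ours is that of Xin and Khan \cite{XK}, for a deterministic method on directed graphs. They solve three inequalities to find a positive vector that the matrix strictly decreases, and then apply a theorem on nonnegative matrices to bound the spectral radius. The idea of working with a positive vector is taken from there, as is the direct comparison of local gradients with their values at the solution \cite[Lemma 7]{XK}. That a positive eigenvector controls the powers of a nonnegative matrix is classical \cite[Section 8.1]{HJ}; we include the one-line argument.

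Sharper rates are known in more special settings. Koloskova, Lin and Stich \cite{KLS} improve the dependence on the network for a single mixing matrix. Tian, Chai and Xu \cite{TCX} give exact worst-case rates for two deterministic methods with strongly convex local functions. These results do not contain the theorem considered here. An extension of \texttt{RGTA} to stochastic gradients appears in \cite{BBW}.

\subsection{Contributions}

The paper makes the following contributions.
\begin{enumerate}
\item We prove \cite[Theorem 6]{BBG} by constructing an explicit positive eigenvector (Theorem~\ref{th.main}). This one construction identifies the spectral radius, shows that it is less than one, and bounds the errors. The resulting statement is slightly stronger than the original.
\item We derive the underlying error recursion from four identities and a single expectation (Lemma~\ref{lem.rec}). The recursion itself is that of \cite{BBG}, whose matrix appears in the statement of the theorem; only the derivation is shortened. No result of \cite{BBG} is assumed.
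\item We obtain a sharper form of the explicit rate bound \cite[Theorem 8]{BBG} from the same construction (Theorem~\ref{th.rate}).
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec.methods} recalls the problem and the algorithm. Section~\ref{sec.theory} contains the statements and proofs, and Section~\ref{sec.conc} concludes. Since the algorithm is unchanged, we refer to \cite{BBG} for numerical experiments.

\section{Problem Formulation and Algorithm}\label{sec.methods}

This section fixes the notation (Section~\ref{sec.problem}) and states the iteration to be analyzed (Section~\ref{sec.alg}).

\subsection{Decentralized Optimization Problem}\label{sec.problem}

A network of $n$ nodes seeks to solve
\[
\min_{x\in\mathbb{R}^d}\; f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
where node $i$ holds $f_i$. Boldface vectors in $\mathbb{R}^{nd}$ have one block per node. For $\bx=(x_1,\dots,x_n)$, we put $\gf(\bx)=(\nabla f_1(x_1),\dots,\nabla f_n(x_n))$ and $\bar x=\frac1n\sum_i x_i$. With $1_n$ the vector of ones and $I$ the identity on $\mathbb{R}^{nd}$, the matrices
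\[
\bP=\tfrac1n 1_n1_n^T\otimes I_d \qquad\text{and}\qquad \bQ=I-\bP
\]
are orthogonal projections, and $\bar\bx=\bP\bx$ consists of $n$ copies of $\bar x$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. Inequalities and absolute values of vectors and matrices are taken entry by entry.

\subsection{The Randomized Gradient Tracking Framework}\label{sec.alg}

Let $\bW_1,\dots,\bW_4\in\mathbb{R}^{n\times n}$ be symmetric and doubly stochastic, and let $\bZ_i=\bW_i\otimes I_d$. In applications these matrices respect the edges of the network, but this plays no part in the analysis. Fix a step size $\alpha>0$, an integer $n_c\ge1$, a probability $p\in(0,1]$ and a point $\bx_0$. Starting from $\by_0=\gf(\bx_0)$, \texttt{RGTA} iterates
\begin{equation}\label{eq.alg}
\begin{aligned}
\bx_{k+1}&=\bR_1\bx_k-\alpha\bR_2\by_k,\\
\by_{k+1}&=\bR_3\by_k+\bR_4\big(\gf(\bx_{k+1})-\gf(\bx_k)\big),
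\end{aligned}
\end{equation}
where the matrices are drawn afresh at every iteration, independently of the past:
\[
(\bR_1,\dots,\bR_4)=
\begin{cases}
(\bZ_1^{n_c},\dots,\bZ_4^{n_c})&\text{with probability }p,\\
(I,\dots,I)&\text{with probability }1-p.
\end{cases}
\]
In both cases the $\bR_i$ are symmetric and doubly stochastic, and
\begin{equation}\label{eq.R}
\|\bR_i\|\le1,\qquad \bP\bR_i=\bR_i\bP=\bP,\qquad \bQ\bR_i=(\bR_i-\bP)\bQ .
\end{equation}

\section{Convergence Analysis}\label{sec.theory}

In this section, we derive the error recursion, prove the main theorem, and then bound the rate explicitly. The assumption on the objective is the same as in \cite{BBG}.

\begin{assumption}\label{as}
The function $f$ is $\mu$-strongly convex with $\mu>0$, and every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

Let $x^*$ be the minimizer of $f$, let $\bx^*=1_n\otimes x^*$, and let $\kappa=L/\mu\ge 1$. The map $\gf$ is $L$-Lipschitz and $\bP\gf(\bx^*)=0$. We use the standard contraction property of a gradient step \cite[Lemma 10]{QL}: if $0<\alpha\le 1/L$, then
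\begin{equation}\label{eq.gd}
\|x-\alpha\nabla f(x)-x^*\|\le(1-\alpha\mu)\|x-x^*\|\qquad\text{for all }x\in\mathbb{R}^d.
\end{equation}
(For $f\in C^2$, the Jacobian of $x\mapsto x-\alpha\nabla f(x)$ is symmetric with eigenvalues in $[0,1-\alpha\mu]$, so this map is $(1-\alpha\mu)$-Lipschitz. The general case follows by mollification.)

The network enters through the constants
\[
\beta_i=\big\|\bW_i-\tfrac1n1_n1_n^T\big\|,\qquad
\eta_i=p\beta_i^{n_c}+1-p,\qquad
c=p\beta_4^{n_c}\|\bZ_1^{n_c}-I\|\le 2p\beta_4^{n_c}.
\]
By symmetry, $\|\bZ_i^{n_c}-\bP\|=\|(\bZ_i-\bP)^{n_c}\|=\beta_i^{n_c}$. The expected error vector and the nonnegative matrix $A=A(n_c,p)$ of \cite{BBG} are
\[
r_k=\E\begin{bmatrix}\|\bar x_k-x^*\|\\ \|\bx_k-\bar\bx_k\|\\ \|\by_k-\bar\by_k\|\end{bmatrix},
\qquad
A=\begin{bmatrix}
1-\alpha\mu&\alpha L/\sqrt n&0\\
0&\eta_1&\alpha\eta_2\\
\sqrt n\,\eta_4\alpha L^2&cL+\eta_4\alpha L^2&\eta_3+\eta_4\alpha L
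\end{bmatrix}.
\]
A change of units makes $A$ easier to read. Put $h=\alpha L$, $a=1-\alpha\mu=1-h/\kappa$ and $D=\operatorname{diag}(\sqrt n,1,1/L)$. Then $B=DAD^{-1}$ acts by
\begin{equation}\label{eq.B}
B\begin{bmatrix}u\\v\\w\end{bmatrix}
=\begin{bmatrix}au+hv\\ \eta_1v+h\eta_2w\\ \eta_3w+cv+h\eta_4(u+v+w)\end{bmatrix}.
\end{equation}
We begin with the effect of one iteration on the errors.

\begin{lemma}\label{lem.rec}
Under Assumption~\ref{as}, if $0<\alpha\le1/L$, then $r_{k+1}\le Ar_k$ for every $k\ge0$.
\end{lemma}

\begin{proof}
Let $u_k=\|\bar\bx_k-\bx^*\|$, $v_k=\|\bQ\bx_k\|$ and $w_k=\|\bQ\by_k\|/L$, so that $Dr_k=\E(u_k,v_k,w_k)^T$. Multiplying \eqref{eq.alg} by $\bP$ shows that $\bP(\by_k-\gf(\bx_k))$ does not depend on $k$. It vanishes at $k=0$, so $\bP\by_k=\bP\gf(\bx_k)$. Together with \eqref{eq.alg} and \eqref{eq.R}, this gives
\begin{align*}
\bar\bx_{k+1}-\bx^*&=\big[\bar\bx_k-\alpha\bP\gf(\bar\bx_k)-\bx^*\big]+\alpha\bP\big(\gf(\bar\bx_k)-\gf(\bx_k)\big),\\
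\bQ\bx_{k+1}&=(\bR_1-\bP)\bQ\bx_k-\alpha(\bR_2-\bP)\bQ\by_k,\\
\bQ\by_{k+1}&=(\bR_3-\bP)\bQ\by_k+(\bR_4-\bP)\big(\gf(\bx_{k+1})-\gf(\bx_k)\big),\\
\bx_{k+1}-\bx_k&=(\bR_1-I)\bQ\bx_k-\alpha\bR_2\big(\bQ\by_k+\bP(\gf(\bx_k)-\gf(\bx^*))\big).
\end{align*}
The square bracket consists of $n$ copies of $\bar x_k-\alpha\nabla f(\bar x_k)-x^*$, so its norm is at most $au_k$ by \eqref{eq.gd}. Also $\|\bx_k-\bx^*\|\le u_k+v_k$. Taking norms line by line, with $b_i=\|\bR_i-\bP\|$, we obtain
\begin{align*}
u_{k+1}&\le au_k+hv_k,\\
v_{k+1}&\le b_1v_k+hb_2w_k,\\
w_{k+1}&\le b_3w_k+b_4\|\bx_{k+1}-\bx_k\|,\\
\|\bx_{k+1}-\bx_k\|&\le\|\bR_1-I\|\,v_k+h(u_k+v_k+w_k).
\end{align*}
Insert the fourth inequality into the third and take expectations. The coefficients are independent of $(u_k,v_k,w_k)$, and they satisfy $\E b_i\le\eta_i$ and $\E[b_4\|\bR_1-I\|]=c$. By \eqref{eq.B}, the result is $Dr_{k+1}\le BDr_k=DAr_k$.
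\end{proof}

We can now prove the main theorem. The plan is to find a positive solution of the recursion, taken with equality, that decays geometrically, and to compare the errors with it.

\begin{theorem}\label{th.main}
Let Assumption~\ref{as} hold, and let $0<p<1$, $n_c\ge1$ and $\beta_1,\beta_3<1$. If $0<\alpha\le1/L$ and
\begin{equation}\label{eq.step}
\alpha<\frac{\eta_4(1-\eta_1)+2\eta_2p\beta_4^{n_c}}{2\eta_2\eta_4\kappa(L+\mu)}
\left[\sqrt{1+\frac{4(1-\eta_1)(1-\eta_3)\eta_2\eta_4(\kappa+1)}{(\eta_4(1-\eta_1)+2\eta_2p\beta_4^{n_c})^2}}-1\right],
\end{equation}
then $\rho(A)<1$, and there is a constant $C>0$, depending only on $A$, such that
\[
\|r_k\|\le C\rho(A)^k\|r_0\|\qquad\text{for every }k\ge0.
\]
\end{theorem}

\begin{proof}
Note that $\eta_2,\eta_4>0$ because $p<1$. Since $\kappa(L+\mu)=(\kappa+1)L$, the quadratic formula shows that \eqref{eq.step} is the condition
\begin{equation}\label{eq.quad}
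(\kappa+1)\eta_2\eta_4h^2+\big(\eta_4(1-\eta_1)+2\eta_2p\beta_4^{n_c}\big)h<(1-\eta_1)(1-\eta_3).
\end{equation}

For real $\lambda$, define
\[
z(\lambda)=(z_1,z_2,z_3)^T=\big(h^2\eta_2,\;\; h\eta_2(\lambda-a),\;\; (\lambda-a)(\lambda-\eta_1)\big)^T .
\]
By \eqref{eq.B}, the first two rows of $Bz=\lambda z$ hold for every $\lambda$. The third row holds exactly when
\begin{equation}\label{eq.phi}
\varphi(\lambda)=(\lambda-\eta_3)z_3-cz_2-h\eta_4(z_1+z_2+z_3)
\end{equation}
vanishes. At $\lambda_0=\max\{a,\eta_1\}<1$ we have $z_1>0$, $z_2\ge0$ and $z_3=0$, so $\varphi(\lambda_0)<0$. At $\lambda=1$ we have $z=\frac h\kappa(\kappa h\eta_2,\;h\eta_2,\;1-\eta_1)^T$, so
\[
\tfrac{\kappa}{h}\,\varphi(1)=(1-\eta_1)(1-\eta_3)-ch\eta_2-h\eta_4\big((\kappa+1)h\eta_2+1-\eta_1\big)>0
\]
by \eqref{eq.quad} and $c\le2p\beta_4^{n_c}$. Hence $\varphi$ has a zero $\lambda\in(\lambda_0,1)$.

Since $\lambda>\lambda_0$, the vector $D^{-1}z(\lambda)$ has positive entries. Let $\zeta$ be its multiple with smallest entry $1$, so that $A\zeta=\lambda\zeta$. Every $\xi\in\mathbb{C}^3$ satisfies $|\xi|\le\|\xi\|\zeta$, and $A\ge0$, so
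\begin{equation}\label{eq.compare}
|A^k\xi|\le A^k|\xi|\le\lambda^k\|\xi\|\,\zeta\qquad\text{for every }k\ge0.
\end{equation}
Applied to an eigenvector $\xi$, this shows that no eigenvalue of $A$ exceeds $\lambda$ in modulus. Thus $\rho(A)=\lambda$. Applied to $\xi=r_0$, and combined with $0\le r_k\le A^kr_0$ from Lemma~\ref{lem.rec}, it gives the error bound with $C=\|\zeta\|$.
\end{proof}

\begin{remark}
We compare Theorem~\ref{th.main} and its proof with earlier work.
\begin{itemize}
\item \textbf{Strength.} In \cite[Theorem 6]{BBG}, the step size must satisfy \eqref{eq.step}, $\alpha<1/L$ and also $\alpha<(1-\eta_3)/(L\eta_4)$. The conclusion there is that $\rho(A)<1$ and that, for each $\delta>0$, $\|r_k\|\le C_\delta(\rho(A)+\delta)^k\|r_0\|$ for some constant $C_\delta$. This follows from Theorem~\ref{th.main} with $C_\delta=C$ for all $\delta$.
\item \textbf{Tools.} The proof in \cite{BBG} checks irreducibility and the three diagonal entries, expands and factors $\det(I_3-A)$, applies the Perron--Frobenius test of \cite{PN}, and finally invokes a general bound on $\|A^k\|$. The method of \cite{XK} requires a vector chosen to meet three strict inequalities, a theorem that bounds $\rho(A)$, and again a passage from $\rho(A)$ to the powers of $A$. Here two rows hold identically, the third reduces to the step size hypothesis, and \eqref{eq.compare} gives both conclusions. The function $\varphi$ is in fact the characteristic polynomial of $A$, but the proof does not rely on this.
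\item \textbf{The case $p=1$.} The assumption $p<1$ served only to ensure $\eta_2,\eta_4>0$. The proof therefore also applies when $p=1$ and $\beta_2,\beta_4>0$, which is the irreducible case treated in \cite[Theorem 6]{BBG0}.
\end{itemize}
\end{remark}

The equation $\varphi(\rho(A))=0$ also leads to an explicit estimate of the rate.

\begin{theorem}\label{th.rate}
Let Assumption~\ref{as} hold, and let $0<p<1$, $n_c\ge1$ and $0<\alpha\le1/L$. Then
\[
\rho(A)\le\max\Big\{1-\tfrac{\alpha\mu}{2},\;\hat\lambda+\alpha L\sqrt{2\kappa\eta_2\eta_4}\Big\},
\]
where
\[
\hat\lambda=\tfrac12\Big(\eta_1+\eta_3+h\eta_4+\sqrt{(\eta_1-\eta_3-h\eta_4)^2+4\eta_2\eta_4h^2+8ph\eta_2\beta_4^{n_c}}\Big).
\]
\end{theorem}

\begin{proof}
The function $\varphi$ in \eqref{eq.phi} is a monic cubic, and $\varphi(\lambda_0)<0$ as before, so it has a zero greater than $\lambda_0$. By the last paragraph of the preceding proof, this zero is $\rho=\rho(A)$. The number $\hat\lambda$ is the larger root of
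\[
q(\lambda)=(\lambda-\eta_1)(\lambda-\eta_3-h\eta_4)-h\eta_2(2p\beta_4^{n_c}+h\eta_4).
\]
Since $c\le2p\beta_4^{n_c}$ and $\rho>a$, we have $0=\varphi(\rho)\ge(\rho-a)q(\rho)-h^3\eta_2\eta_4$. We may assume that $\rho>\max\{1-\alpha\mu/2,\hat\lambda\}$, as otherwise there is nothing to prove. Then $\rho-a>h/(2\kappa)$, and
\[
(\rho-\hat\lambda)^2\le q(\rho)\le\frac{h^3\eta_2\eta_4}{\rho-a}\le2\kappa\eta_2\eta_4h^2. \qedhere
\]
\end{proof}

The bound in \cite[Theorem 8]{BBG} has the same form, with $\sqrt{\alpha L}$ in place of the factor $\alpha L$ in front of $\sqrt{2\kappa\eta_2\eta_4}$. It follows from Theorem~\ref{th.rate} because $\alpha L\le1$. The comparison of $q$ with a perfect square is taken from the proof given there, which follows \cite{QL}.

\section{Conclusions}\label{sec.conc}

We have given a short, self-contained proof that \texttt{RGTA} converges linearly in expectation over the entire step size range of \cite{BBG}. It uses the contraction of a gradient step, the triangle inequality and the intermediate value theorem. The proof also explains the step size threshold: it is the condition $Bz(1)\le z(1)$, with strict inequality in the third row, once $\|\bZ_1^{n_c}-I\|$ is replaced by its upper bound $2$. As by-products, one step size restriction and the loss $\delta$ in the rate are removed, and the explicit rate bound is sharpened.

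\end{document}
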